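\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf Landmark Sampling That Competes with the Best Subset\\ under All Log-Convex Spectral Measures at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot that can track only $q$ of $N$ visual features needs one selection that serves several estimation measures. We study this problem for arbitrary positive semidefinite feature matrices of size $n$, and for all spectral measures that are convex and nondecreasing in the logarithms of the covariance eigenvalues. These include the mean squared error, the entropy, the largest variance, and Kiefer's criteria $\phi_p$ for $0\le p\le\infty$. For $q\ge 200\,n\ln(4n)/\epsilon^2$, we sample at most $q$ features, in time nearly linear in $N$, that match the best $q$ features under all these measures at once, up to a factor $(1+\epsilon)\alpha_n$ on the covariance. Here $\alpha_n=\sum_{i\le n}(i-1)^{i-1}/i^i\le 1+(\ln n)/e$. No selection rule can guarantee a factor below $\alpha_n$, even for Kiefer's criteria alone. For every $q$, the factor drops to $1+\epsilon$ if $q\ln(n/\epsilon)+O(q+n\log n/\epsilon)$ features may be sampled. The term $q\ln(n/\epsilon)$ is optimal as $\epsilon\to0$ with $\ln(1/\epsilon)=o(n)$. In contrast, for fixed $n$, the worst-case number of draws that the leverage-score sampler of Mousavi and Motee needs to reach a constant factor is of order $\sqrt{qN}$, up to a logarithm.
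\end{abstract}

\section{Introduction}

The front end of a visual navigation system can follow only a fraction of the features that its detector returns. The chosen features determine an error covariance, and the modules that use this covariance score it differently. A tracking controller cares about its trace, a collision checker about its largest eigenvalue, and an exploration planner about its determinant. All of them share one set of tracked features.

Most selection methods fix one measure in advance. In \cite{CK}, features are chosen greedily for the log-determinant or for the smallest eigenvalue of the information matrix. In \cite{PMM}, a stochastic greedy method is applied to the log-determinant. For the mean squared error, \cite{CR} and \cite{V} bound the share of the optimal variance reduction that the greedy method attains, in terms of the spectra of the data. Mousavi and Motee \cite{MM} take another route. They draw $q=O(n\log n/\epsilon^2)$ features by leverage scores \cite{SS}, without reference to any measure, and bound three measures through one matrix inequality. Their benchmark is the set of all $N$ features. Their factor contains an unestimated quantity $\bar\chi$, which must be at least of order $N/q$ when the features are identical and the prior is weak. The same holds for the extension in \cite{P}. As observed in \cite{V}, these results do not measure the sample against the best subset.

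In experimental design, each of the standard criteria can be optimized within $1+\epsilon$ for rank-one matrices once $q=\Omega(n/\epsilon^2)$ \cite{ALSW}. The behavior of one design under a change of criterion was studied by Kiefer \cite{K}, and Harman \cite{H} reduced the worst efficiency over all orthogonally invariant information criteria to partial sums of eigenvalues. The only instance-independent factor that we know of for Kiefer's whole family is $n$, which follows from the Kiefer--Wolfowitz theorem \cite{KW}. In resource allocation, Goel and Meyerson \cite{GM} use majorization to approximate all symmetric concave profits within the logarithm of an instance-dependent ratio. For norms of the covariance alone, averaging the optimal fractional designs of $O(\log n)$ Ky Fan norms gives a factor $O(\log n)$. That familiar argument does not cover $\phi_p$ with $p<1$ and does not give the sharp factor.

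This paper determines how well a sampler that is not told the measure can compete with the best $q$ features. We treat the log-convex spectral measures of Definition~\ref{def:adm}. For general feature matrices and $q\gg n\log n$, the best possible factor tends to
\begin{equation}\label{eq:alpha}
\alpha_n=\sum_{i=1}^n c_i,\qquad c_i=\frac{(i-1)^{i-1}}{i^{\,i}} .
\end{equation}
This number grows like $(\ln n)/e$, and camera scenes force the same leading term. For $n=63$, the dimension used in the experiment of \cite{MM}, it is below $2.53$. We attain it by iterating a leverage score in which the $i$-th least accurate direction has weight proportional to $c_i$. For $q\gg n/\epsilon$, we also show that about $\ln(n/\epsilon)$ times more features reduce the factor to $1+\epsilon$, and that this overhead is asymptotically exact for small, but not exponentially small, $\epsilon$. Neither guarantee depends on $N$, on the prior, or on the noise level. Finally, we show that the sampler of \cite{MM} can require order $\sqrt{qN}$ draws.

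Section~\ref{sec:problem} states the problem, and Section~\ref{sec:models} describes the models and the measures. Section~\ref{sec:sampling} gives the algorithm and its guarantees. Section~\ref{sec:worst} gives the matching worst cases, and Section~\ref{sec:conc} discusses limitations. The proofs are in the appendix.

\noindent{\it Notation:} The eigenvalues of a symmetric matrix $M$ are $\lambda_1(M)\le\dots\le\lambda_n(M)$, and $\preceq$ is the semidefinite order. For a nonnegative vector $w$, $|w|$ is the sum of its entries. Maxima of vectors are entrywise, sets are identified with their indicator vectors, and $0^0=1$. Throughout, $n,N\ge2$, $q\in\{1,\dots,N\}$ and $0<\epsilon\le1$.

\section{Problem Statement}\label{sec:problem}

An instance consists of an $n\times n$ prior information matrix $\bar H\succ0$ and a set $\Theta$ of $N$ features with information matrices $H^f\succeq0$. For $w\in[0,1]^\Theta$, and in particular for a subset of $\Theta$, let
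\[
H(w)=\bar H+\sum_{f\in\Theta}w_fH^f .
\]
A selected feature is used once and cannot be reweighted. The fractional selections of budget $q$ form the set $\W_q=\{w\in[0,1]^\Theta:|w|\le q\}$.

\begin{definition}\label{def:adm}
A measure $\rho$ is \emph{log-convex spectral} if
\[
\rho(M)=\varphi\big(-\ln\lambda_1(M),\dots,-\ln\lambda_n(M)\big)
\]
for a symmetric convex function $\varphi:\R^n\to\R$ that is nondecreasing in each argument.
\end{definition}

\begin{definition}
A set $\Phi\subseteq\Theta$ is \emph{$\beta$-competitive} for the budget $q$ if every log-convex spectral measure $\rho$ satisfies
\begin{equation}\label{eq:comp}
\rho\big(\beta H(\Phi)\big)\le\min_{O\subseteq\Theta,\ |O|\le q}\rho\big(H(O)\big).
\end{equation}
\end{definition}

The set $O$ may change with $\rho$, while $\Phi$ may not. Our \emph{research problem} is to find the smallest $\beta$ that can be guaranteed with $|\Phi|\le q$, to find the smallest $|\Phi|$ that guarantees $\beta=1+\epsilon$, and to attain both by sampling.

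\section{Models and Estimation Measures}\label{sec:models}

\subsection{Motion and Camera Models}\label{sec:camera}

Our algorithms accept arbitrary matrices. The model of \cite{CK,MM} is needed only to show that bad cases occur in navigation. The state is $x=(x_0,\dots,x_T)$, where $x_\tau\in\R^3$ is the deviation from the planned position, so $n=3(T+1)$. For integrator dynamics with initial covariance $\Lambda_0$ and process noise covariances $\Lambda_\tau$,
\[
x^\top\bar Hx=\|\Lambda_0^{-1/2}x_0\|^2+\sum_{\tau=1}^T\|\Lambda_\tau^{-1/2}(x_\tau-x_{\tau-1})\|^2 .
\]
Landmark $f$ is seen in the frames $\tau\in V_f$ along unit bearings $u_{f\tau}$. Eliminating its unknown position gives
\begin{equation}\label{eq:camera}
x^\top H^fx=\sigma^{-2}\min_{y\in\R^3}\sum_{\tau\in V_f}\|u_{f\tau}\times(x_\tau-y)\|^2 .
\end{equation}
We call such an instance a \emph{camera scene}.

\subsection{Estimation Measures}

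Write $\Sigma=M^{-1}$. Definition~\ref{def:adm} covers the following measures.

\noindent{\it (i) The measures of \cite{MM}:} $\rho_v=\Tr\Sigma$, $\rho_e=\ln\det\Sigma$ and $\rho_\lambda=\lambda_n(\Sigma)$.

\noindent{\it (ii) Kiefer's criteria:} $\phi_p=(\frac1n\Tr\Sigma^p)^{1/p}$ for $p>0$, and their limits at $p=0$ and $p=\infty$.

\noindent{\it (iii) Norms and moments:} every unitarily invariant norm of $\Sigma$, and every positive moment of the length of a Gaussian error with covariance $\Sigma$.

For $\rho_v$, $\rho_\lambda$, $\phi_p$ and the norms, \eqref{eq:comp} is a $\beta$-approximation. For $\rho_e$, it is an additive loss of at most $n\ln\beta$. The whole class is controlled by the $n$ geometric means
\[
g_j(M)=\big(\lambda_1(M)\cdots\lambda_j(M)\big)^{1/j},\qquad j=1,\dots,n .
\]
The next lemma is a multiplicative counterpart of the reductions in \cite{H,GM}.

\begin{lemma}\label{lem:major}
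Each $g_j$ is concave, nondecreasing and positively homogeneous on the positive definite cone. A set $\Phi$ is $\beta$-competitive if and only if $\beta g_j(H(\Phi))\ge g_j(H(O))$ for all $j$ and all $|O|\le q$.
\end{lemma}

\section{Feature Selection via Rank-Weighted Sampling}\label{sec:sampling}

\subsection{Rank-Weighted Leverage Scores}

Let $b\in\R^n$ be a probability vector. For $M\succ0$, take any orthonormal eigenvectors $u_1,\dots,u_n$ in increasing order of eigenvalue, and put
\[
G_b(M)=\sum_{i=1}^n\frac{b_i}{\lambda_i(M)}\,u_iu_i^\top .
\]
The \emph{rank-weighted score} of feature $f$ is $\Tr(G_b(M)H^f)$. For uniform $b$, it is the usual leverage score divided by $n$. Define
\[
\kappa_j(b)=j\,(b_1\cdots b_j)^{1/j}.
\]

\begin{lemma}\label{lem:score}
We have $\Tr(G_b(M)M)=1$ and $G_b(M)\preceq M^{-1}$. For every $M'\succ0$ and every $j$,
\begin{equation}\label{eq:score}
\Tr\big(G_b(M)M'\big)\ge\kappa_j(b)\,\frac{g_j(M')}{g_j(M)} .
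\end{equation}
\end{lemma}

One linear functional thus controls all $n$ ratios. The weights in \eqref{eq:alpha} are a shifted form of those in P\'olya's proof of Carleman's inequality \cite{Polya}. They satisfy $c_1\cdots c_j=j^{-j}$, so
\begin{equation}\label{eq:equal}
\kappa_j(c/\alpha_n)=1/\alpha_n\quad\text{for every } j .
\end{equation}
Since $\ln c_i=-\int_{i-1}^i(1+\ln t)\,dt$, the $c_i$ decrease and $c_i\ge1/(ei)$. Jensen's inequality gives
\begin{equation}\label{eq:cbound}
c_i\le\frac1e\ln\frac{i}{i-1}\qquad(i\ge2).
\end{equation}
Hence $(\ln n)/e\le\alpha_n\le1+(\ln n)/e$.

\subsection{Sampling Algorithm}

Algorithm~\ref{alg:weights} turns the scores into a fractional selection. Its first loop doubles the weights of features with large leverage, in the manner of \cite{C}, which keeps all later scores bounded. Its second loop is the capped multiplicative update of \cite{WK}. Algorithm~\ref{alg:sample} then draws the features. It checks its own output, so only its running time is left to chance.

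\begin{algorithm}[t]
\caption{Sampling Weights}\label{alg:weights}
\begin{algorithmic}
\State \textbf{input:} probability vector $b$, accuracy $\delta\in(0,1)$
\State $L=\lceil\log_2(2N/\delta)\rceil$, \ $\gamma=2nL/(\delta q)$
\State $R=\lceil q\gamma\ln N/\delta^2\rceil$
\State \textbf{initialize:} $z_f=\delta q/(2N)$ and $x_f=q/N$ for all $f$
\For{$t=1$ to $L$}
\State $M\gets H(z)$
\State $z_f\gets\min(1,2z_f)$ for all $f$ with $\Tr(M^{-1}H^f)>\gamma$
\EndFor
\For{$t=1$ to $R$}
\State $w^t\gets\max(z,x)$, \ $G_t\gets G_b(H(w^t))$
\State $s_f\gets\Tr(G_tH^f)$ if $z_f<1$, and $s_f\gets0$ otherwise
\State $x_f\gets\min(1,\nu x_fe^{\delta s_f/\gamma})$, with $\nu$ keeping $|x|=q$
\EndFor
\State \textbf{output:} $w=\frac{1}{(1+\delta)R}\sum_{t=1}^Rw^t$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Unweighted Sampling}\label{alg:sample}
\begin{algorithmic}
\State \textbf{input:} $w\in[0,1]^\Theta$, accuracy $\delta\in(0,1)$
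\State $\theta=\ln(4n)/\delta$, \ $\mu=|w|+\theta n$
\State $\ell_f=\Tr(H(w)^{-1}H^f)$, \ $p_f=\min\big(1,w_f(1+\theta\ell_f)\big)$
\Repeat
\State draw $\Phi$, including each $f$ independently with probability $p_f$
\Until{$|\Phi|\le\mu+2\sqrt\mu$ and $H(\Phi)\succeq(1-\delta)H(w)$}
\State \textbf{output:} $\Phi$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:weights}
The output $w$ of Algorithm~\ref{alg:weights} lies in $\W_q$. For every $v\in\W_q$ and every $j$,
\[
g_j(H(w))\ge e^{-3\delta}\kappa_j(b)\,g_j(H(v)).
\]
\end{lemma}

\begin{lemma}\label{lem:sample}
Each trial of Algorithm~\ref{alg:sample} is accepted with probability at least $1/2$.
\end{lemma}

\subsection{Performance Guarantees}

The first result keeps the budget at $q$. Its requirement on $q$ has the same order as the one in \cite{MM}.

\begin{theorem}\label{thm:main}
Let $q\ge200\,n\ln(4n)/\epsilon^2$ and $\delta=\epsilon/14$. Let $w$ be the output of Algorithm~\ref{alg:weights} for $b=c/\alpha_n$, and apply Algorithm~\ref{alg:sample} to $(1-3\delta)w$. The resulting set has at most $q$ features and is $(1+\epsilon)\alpha_n$-competitive.
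\end{theorem}

The second result trades the factor $\alpha_n$ for a larger sample. This does not follow by rescaling, because neither the prior nor a selected feature can be counted twice.

\begin{theorem}\label{thm:over}
For every $q$, one can find a $(1+\epsilon)$-competitive set $\Phi$ with
\[
|\Phi|\le q\big(\ln(n/\epsilon)+6\big)+20\,n\ln(4n)/\epsilon .
\]
The procedure uses $n$ calls to Algorithm~\ref{alg:weights}, $O(\log^2(n/\epsilon))$ further eigendecompositions, and one call to Algorithm~\ref{alg:sample}.
\end{theorem}

\begin{remark}\label{rem:small}
If only existence is required, the additive term can be removed at the cost of a weak dependence on the instance. Let $\mathcal I=\max_{|O|\le q}\ln\det(\bar H^{-1}H(O))$ and suppose $\mathcal I>\epsilon$. Then some set of at most $q\lceil\log_2(\mathcal I/\epsilon)\rceil$ features is $e^{\epsilon}$-competitive (Appendix D).
\end{remark}

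\subsection{Time-Complexity Analysis}

We assume $N\ge n$, count exact real operations, and charge $O(n^3)$ for an eigendecomposition. Forming $H(w)$ and computing all scores takes $O(Nn^2)$ operations. The equation for $\nu$ is monotone and piecewise linear, and median splitting solves it in $O(N)$ operations. Algorithm~\ref{alg:weights} has $O(n\delta^{-3}\log^2(N/\delta))$ rounds. The expected cost of Theorem~\ref{thm:main} is therefore
\[
O\big(Nn^3\epsilon^{-3}\log^2(N/\epsilon)\big),
\]
and Theorem~\ref{thm:over} costs $n$ times as much. Neither bound depends on $q$ or on a condition number. For comparison, \cite{MM} counts $O(Nn^3)$ operations for its scores and $O(qNn^3)$ for the greedy method.

\section{Worst-Case Instances}\label{sec:worst}

\subsection{Limits of Every Selection Rule}

The following bounds concern the existence of a set. They apply to every algorithm, whatever its running time.

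\begin{theorem}\label{thm:lower}
For every $q$, the following hold.
\begin{enumerate}
\item[(i)] If $\beta k<\alpha_nq$, there is an instance in which every set $\Phi$ of at most $k$ features has
\[
\phi_p(H(\Phi))>\beta\min_{|O|\le q}\phi_p(H(O))
\]
for some $p>0$. In particular, no factor below $\alpha_n$ can be guaranteed with $q$ features.
\item[(ii)] If $\epsilon\to0$ and $\ln(1/\epsilon)=o(n)$, there are instances in which every $(1+\epsilon)$-competitive set has at least $(1-o(1))\,q\ln(n/\epsilon)$ features.
\item[(iii)] For every $\beta$, there is an instance in which every $\beta$-competitive set has at least $n$ features.
\item[(iv)] Let $T\ge3$, $n=3(T+1)$ and $0<\beta<(1-1/q)(\alpha_n-3)$. There is a camera scene with contiguous tracks in which no set of at most $q$ features is $\beta$-competitive.
\end{enumerate}
\end{theorem}

\begin{remark}
For fractional selections, which are the approximate designs of statistics, the worst-case factor is exactly $\alpha_n$ at every budget. The upper bound follows from Lemma~\ref{lem:weights} and \eqref{eq:equal} by letting $\delta\to0$ in the compact set $\W_q$. The proof of (i) does not use integrality.
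\end{remark}

\begin{remark}
Log-convexity cannot be dropped. Take $q$ features along each coordinate axis, with widely separated strengths and a negligible prior. Some axis $j$ receives at most $q/n$ of the selected features, so the monotone spectral measure $1/\lambda_j(M)$ loses a factor close to $n$ or more.
\end{remark}

\subsection{The Leverage-Score Sampler}

The sampler of \cite{MM} makes $k$ independent draws from
\[
\pi_f=\tfrac1n\Tr\big(H(\Theta)^{-1}(\bar H/N+H^f)\big)
\]
and returns the set $\Phi$ of distinct features drawn.

\begin{theorem}\label{thm:lev}
\begin{enumerate}
\item[(i)] Let $N\ge n$ and $k\ge128\,n\sqrt{qN}\ln N/\epsilon$. With probability at least $1-3/N$, every $O$ with $|O|\le q$ satisfies $H(O)\preceq(1+\epsilon)H(\Phi)$.
\item[(ii)] Let $\beta\ge1$ and $1\le k\le\sqrt{qN}/(24\beta)$. There are an instance and a set $O$ of $q$ features such that $\beta H(\Phi)\prec H(O)$ with probability at least $1-2^{-q/(2\beta)}$. There is also a three-frame camera scene in which, with at least this probability, $\rho_v$ and $\rho_\lambda$ exceed $\beta$ times their optimal values.
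\end{enumerate}
\end{theorem}

Keeping the best of several runs, as proposed in \cite{MM}, does not avoid (ii) unless the number of runs is exponential in $q/\beta$. The greedy method is optimal on the first instance of (ii). This gives one answer to the question raised in \cite{MM} of how the two methods differ.

\section{Conclusion and Discussion}\label{sec:conc}

One random sample can serve all log-convex spectral measures at a cost that is logarithmic in the state dimension. For general matrices and large budgets, the cost can be paid as a factor $\alpha_n$ in accuracy or as a factor of about $\ln(n/\epsilon)$ in the number of features. Theorem~\ref{thm:lower} states the sense in which both are optimal.

These are worst-case results, and we report no experiments. The instances of Theorem~\ref{thm:lower} are very ill-conditioned, so typical scenes may allow much smaller factors. The budget in Theorem~\ref{thm:main} is also large for onboard use, and its constant has not been optimized. Theorem~\ref{thm:lower}(iii) shows that $n$ features are unavoidable for general matrices, but we have not shown this for camera scenes.

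\section*{Appendix}

\subsection*{Appendix A: Proofs of Lemmas \ref{lem:major} and \ref{lem:score}}

By Cauchy interlacing,
\[
g_j(M)=\min\{\det(U^\top MU)^{1/j}:U\in\R^{n\times j},\ U^\top U=I\}.
\]
Each function under the minimum is nondecreasing and homogeneous, and it is concave by Minkowski's determinant inequality. Hence so is $g_j$. Hadamard's inequality also gives
\begin{equation}\label{eq:had}
g_j(M)^j\le\prod_{i\le j}u_i^\top Mu_i
\end{equation}
for all $M\succeq0$ and all orthonormal $u_1,\dots,u_j$.

Let $y(M)$ be the vector with entries $-\ln\lambda_i(M)$. The measure $-\ln g_j$ is the mean of the $j$ largest entries of $y$, so it is log-convex spectral. This proves the ``only if'' part of Lemma~\ref{lem:major}. Conversely, the stated inequalities say that for each $j$, the sum of the $j$ largest entries of $y(\beta H(\Phi))$ is at most that of $y(H(O))$. This is weak submajorization, and every symmetric, convex, nondecreasing function preserves it \cite[Ch.~3]{MOA}.

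The first two claims of Lemma~\ref{lem:score} follow from $\sum_ib_i=1$ and $b_i\le1$. For the third, drop the terms with $i>j$ and apply the arithmetic--geometric mean inequality:
\[
\Tr(G_b(M)M')\ge j\Big(\prod_{i\le j}\frac{b_i\,u_i^\top M'u_i}{\lambda_i(M)}\Big)^{1/j}.
\]
Applying \eqref{eq:had} to $M'$ gives \eqref{eq:score}. \hfill$\blacksquare$

\subsection*{Appendix B: Proof of Lemma \ref{lem:weights}}

\emph{First loop.} We always have $\sum_fz_f\Tr(H(z)^{-1}H^f)\le n$. One round therefore adds at most $n/\gamma=\delta q/(2L)$ to $|z|$. At the end $|z|\le\delta q$, so $|w^t|\le(1+\delta)q$ and $w\in\W_q$.

Leverage scores decrease as $z$ grows. A feature whose final leverage exceeds $\gamma$ was doubled in all $L$ rounds, and so has $z_f=1$. Since $G_t\preceq H(w^t)^{-1}\preceq H(z)^{-1}$, all scores in the second loop satisfy $0\le s_f\le\gamma$.

\emph{Second loop.} By monotonicity we may assume $|v|=q$. Let $\eta=\delta/\gamma$. In one round, let $y_f=x_fe^{\eta s_f}$ and $x'_f=\min(1,\nu y_f)$. Then $\ln(x'_f/y_f)=\ln\nu-d_f$, where $d_f\ge0$, and $d_f>0$ only if $x'_f=1\ge v_f$. As $|v|=|x'|=|x|$,
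\begin{align*}
\sum_fv_f\ln\frac{x'_f}{y_f}&\ge\sum_fx'_f\ln\frac{x'_f}{y_f}\ge\sum_f(x'_f-y_f)\\
&=-\sum_fx_f(e^{\eta s_f}-1)\ge-(1+\delta)\eta\,s^\top x .
\end{align*}
The last step uses $\eta s_f\le\delta\le1$. The left side equals $\sum_fv_f\ln(x'_f/x_f)-\eta s^\top v$. Over all rounds, its first term telescopes to at most $q\ln(N/q)\le\delta\eta R$. Writing $x^t,s^t$ for the vectors of round $t$, we obtain
\begin{equation}\label{eq:regret}
\frac1R\sum_t(s^t)^\top v\le\frac{1+\delta}{R}\sum_t(s^t)^\top x^t+\delta .
\end{equation}

Let $H_0=\bar H+\sum_{f:z_f=1}H^f$. Then
\begin{align*}
\Tr(G_tH(v))&\le\Tr(G_tH_0)+(s^t)^\top v,\\
1=\Tr(G_tH(w^t))&\ge\Tr(G_tH_0)+(s^t)^\top x^t .
\end{align*}
With \eqref{eq:regret}, the average of $\Tr(G_tH(v))$ is at most $1+2\delta$. By \eqref{eq:score},
\[
\kappa_j(b)\,g_j(H(v))\cdot\frac1R\sum_t\frac1{g_j(H(w^t))}\le1+2\delta .
\]
The arithmetic mean of the numbers $g_j(H(w^t))$ is at least their harmonic mean, hence at least $\kappa_j(b)g_j(H(v))/(1+2\delta)$. Finally, $(1+\delta)H(w)\succeq\frac1R\sum_tH(w^t)$. Lemma~\ref{lem:major} and $(1+\delta)(1+2\delta)\le e^{3\delta}$ finish the proof. \hfill$\blacksquare$

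\subsection*{Appendix C: Proofs of Lemma \ref{lem:sample} and Theorem \ref{thm:main}}

Independent bounded random symmetric matrices $Z_f$ satisfy
\[
\E\Tr\exp\Big(\sum_fZ_f\Big)\le\Tr\exp\Big(\sum_f\ln\E e^{Z_f}\Big)
\]
by \cite[Lemma 3.4]{T}. With Markov's inequality, this gives the following fact. If the $Y_f$ are independent, $\theta>0$ and $\sum_f\ln\E e^{-\theta Y_f}\preceq-aI$, then
\begin{equation}\label{eq:tropp}
\Pr\Big\{\lambda_1\Big(\sum_fY_f\Big)<y\Big\}\le ne^{\theta y-a}.
\end{equation}

For Lemma~\ref{lem:sample}, apply a congruence so that $H(w)=I$. Then $0\preceq H^f\preceq\ell_fI$. Let $Y_f=H^f$ if $f$ is drawn and $Y_f=0$ otherwise. If $p_f<1$, the inequality $1-e^{-t}\ge t/(1+t)$ gives
\begin{align*}
\ln\E e^{-\theta Y_f}&\preceq-p_f\big(I-e^{-\theta H^f}\big)\\
&\preceq-\frac{p_f\theta H^f}{1+\theta\ell_f}=-\theta w_fH^f .
\end{align*}
If $p_f=1$, the left side is $-\theta H^f\preceq-\theta w_fH^f$. Include $\bar H$ as a deterministic summand. Then \eqref{eq:tropp} applies with $a=\theta$, and the matrix test fails with probability at most $ne^{-\theta\delta}=1/4$.

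Since $\sum_fw_f\ell_f\le n$, the mean and the variance of $|\Phi|$ are at most $\mu$. By Chebyshev's inequality, the size test also fails with probability at most $1/4$. This proves the lemma.

In Theorem~\ref{thm:main} we have $q\ge n\ln(4n)/\delta^2$. Hence $\theta n\le\delta q$ and $\sqrt q\le\delta q$. It follows that $\mu\le(1-2\delta)q$ and $|\Phi|\le\mu+2\sqrt\mu\le q$. Moreover, $H(\Phi)\succeq(1-\delta)(1-3\delta)H(w)$. By Lemma~\ref{lem:weights} and \eqref{eq:equal},
\[
g_j(H(\Phi))\ge\frac{1-7\delta}{\alpha_n}\,g_j(H(O))
\]
for all $j$ and all $|O|\le q$. Since $1-7\delta=1-\epsilon/2\ge1/(1+\epsilon)$, Lemma~\ref{lem:major} gives the theorem. \hfill$\blacksquare$

\subsection*{Appendix D: Proof of Theorem \ref{thm:over}}

Let $F_j(w)=\sum_{i\le j}\ln\lambda_i(H(w))$. By Lemma~\ref{lem:major}, this function is concave and nondecreasing. Each eigenvalue is nondecreasing in $w$. Therefore, for $w'\ge w$ and $l\ge j$,
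\begin{equation}\label{eq:nested}
F_l(w')-F_l(w)\ge F_j(w')-F_j(w).
\end{equation}

\emph{Repair step.} Fix $v^1,\dots,v^n\in\W_q$ and $\eta\in(0,1]$. For $w\in[0,1]^\Theta$, define the deficits $\Delta_j=F_j(v^j)-F_j(w)$, and suppose that all are at most $D>0$. We show how to make all of them at most $D/(1+\eta)$ while adding at most $\eta q$ to $|w|$.

If some deficit exceeds $D/(1+\eta)$, let $j$ be the \emph{smallest} such index, and set
\[
w'=(1-\eta)w+\eta\max(w,v^j)\in[0,1]^\Theta .
\]
Concavity and monotonicity give $F_j(w')-F_j(w)\ge\eta\Delta_j>\eta D/(1+\eta)$. By \eqref{eq:nested}, every deficit of index $l\ge j$ falls by at least this amount, and so becomes at most $D/(1+\eta)$. The deficits of index $l<j$ already obey this bound and do not increase.

\emph{The procedure.} Let $\delta=\epsilon/10$. Let $v^j$ be the output of Algorithm~\ref{alg:weights} with $b$ uniform on the first $j$ indices. Then $\kappa_j(b)=1$, so
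\begin{equation}\label{eq:target}
F_j(v^j)\ge F_j(O)-3\delta j\qquad(|O|\le q).
\end{equation}
Start from $w=v^n$. For uniform $b$ we have $\kappa_j(b)=j/n$, so Lemma~\ref{lem:weights} gives
\[
\Delta_j\le j\ln(n/j)+3\delta j\le n/e+3\delta n\le n .
\]
Put $Z=\ln(n/\delta)>2$ and $\eta=1/Z$. After $m=\lceil Z/\ln(1+\eta)\rceil$ repair steps, all deficits are at most $\delta$. Since $\ln(1+\eta)\ge\eta/(1+\eta/2)$, we have $m\eta\le Z+\frac12+\eta$. Hence $|w|\le q(Z+2)$.

Apply Algorithm~\ref{alg:sample} to $w$. By \eqref{eq:target},
\[
g_j(H(\Phi))\ge(1-\delta)e^{-4\delta}g_j(H(O))\ge\frac{g_j(H(O))}{1+\epsilon},
\]
so $\Phi$ is $(1+\epsilon)$-competitive.

To bound its size, let $B=\theta n=10n\ln(4n)/\epsilon$. Then $B\ge40$, $B\ge e^Z$ and $\mu\le q(Z+2)+B$. Thus
\[
2\sqrt\mu\le q+Z+2+2\sqrt B\le q+B .
\]
It follows that $|\Phi|\le q(Z+3)+2B$, which implies the stated bound.

For Remark~\ref{rem:small}, let $v^j$ be a set of at most $q$ features that maximizes $F_j$. Start from $w=0$ and use $\eta=1$, so that each repair step is a union of sets. By \eqref{eq:nested}, the initial deficits are at most $\mathcal I$, and each step halves this bound. \hfill$\blacksquare$

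\subsection*{Appendix E: Proof of Theorem \ref{thm:lower}}

For a nonnegative vector $h$, write $\bar h_j=(h_1\cdots h_j)^{1/j}$.

\begin{lemma}\label{lem:carl}
If $a>0$ and $\bar h_j\ge a/j$ for $j=1,\dots,m$, then $\sum_{i\le m}h_i\ge a\alpha_m$.
\end{lemma}
\begin{IEEEproof}
Let $d_i=\ln(h_i/(ac_i))$. The partial sums of $d$ are nonnegative because $c_1\cdots c_j=j^{-j}$. Since $c$ is decreasing, summation by parts gives $\sum_ic_id_i\ge0$. Now sum the inequalities $h_i\ge ac_i(1+d_i)$.
\end{IEEEproof}

\begin{lemma}\label{lem:scale}
Let $J\subset(0,\infty)$ be a compact interval and let $\delta>0$. There are positive numbers $K_j,p_j,C_j,C'_j$, $j\le n$, such that for all $h\in J^n$ and all $j$, the matrix $M=\diag(K_ih_i)$ satisfies
\[
g_j(M)=C_j\bar h_j,\qquad e^{-\delta}\le\phi_{p_j}(M)\,\bar h_j/C'_j\le e^{\delta}.
\]
\end{lemma}
\begin{IEEEproof}
Choose $K_1=1,p_1,K_2,p_2,\dots$ in this order, with $K_i$ increasing. As $p\to0$, uniformly in $h\in J^n$,
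\[
\frac1p\ln\sum_{i\le j}(K_ih_i)^{-p}=\frac{\ln j}{p}-\frac1j\sum_{i\le j}\ln(K_ih_i)+o(1).
\]
Fix $p_j$ so that the error is at most $\delta/2$. Then take $K_{j+1}$ so large that $K_{j+1}\min J>K_j\max J$, and that adding up to $n$ terms with $K_i\ge K_{j+1}$ changes the left side at $p=p_j$ by at most $\delta/2$. The first condition orders the eigenvalues and gives the formula for $g_j$. The second gives the estimate for $\phi_{p_j}$.
\end{IEEEproof}

In parts (i)--(iii), all matrices have the form $\diag(K_ih_i)$, and we describe only the vectors $h$. The scales $K_i$ come from Lemma~\ref{lem:scale}, for an interval $J$ that contains all values the entries of $h$ can take.

\emph{Part (i).} Choose $\zeta,\delta>0$ with $e^{2\delta}\beta(k+n\zeta)<\alpha_nq$. The prior has $h_i=\zeta$ for all $i$. For each $l\le n$ there are $q$ features of type $l$, and each adds $1/l$ to $h_1,\dots,h_l$. The $q$ features of type $j$ achieve $\bar h_j\ge q/j$.

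Suppose that $\Phi$ is within a factor $\beta$ of optimal for every $\phi_{p_j}$. By Lemma~\ref{lem:scale}, its vector satisfies $\bar h_j\ge e^{-2\delta}q/(\beta j)$ for all $j$. Every feature adds exactly $1$ to $\sum_ih_i$. Lemma~\ref{lem:carl} therefore gives $|\Phi|+n\zeta\ge e^{-2\delta}\alpha_nq/\beta$, so $|\Phi|>k$.

\emph{Part (ii).} Fix $\delta\in(0,1/5)$ and put
\[
m=\Big\lfloor\frac1\delta\ln\frac{\delta^4n}{4\epsilon}\Big\rfloor,\qquad a_t=\frac{\epsilon}{\delta^2}(1+\delta)^{t-1}.
\]
In the stated limit we eventually have $\epsilon\le\delta^3$ and $1\le m\le n/2$. Cut the first coordinates into consecutive blocks $B_1,\dots,B_m$ with $|B_t|=\lceil a_t/\delta\rceil$. The last index $j_t$ of $B_t$ satisfies $j_t\le t+2a_t/\delta^2$. Since $a_m\le\delta^2n/4$, the blocks fit in $n$ coordinates. Since $t\delta\le(1+\delta)^{t-1}$, we have $\epsilon t\le\delta a_t$, and hence $\epsilon j_t\le3\delta a_t$.

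The prior has $h_i=1$. There are $q$ features of type $t$, and each adds $a_t/(q|B_t|)$ to every $h_i$ with $i\in B_t$. Taking all of them gives
\[
\sum_{i\le j_t}\ln h_i=|B_t|\ln(1+a_t/|B_t|)\ge(1-\delta)a_t .
\]
If $\Phi$ contains $qx_s$ features of type $s$, the same sum for $\Phi$ is at most $S_t=\sum_{s\le t}x_sa_s$. If $\Phi$ is $(1+\epsilon)$-competitive, then
\[
S_t\ge(1-\delta)a_t-\epsilon j_t\ge(1-4\delta)a_t .
\]
Summation by parts gives
\[
\frac{|\Phi|}{q}=\frac{S_m}{a_m}+\sum_{t<m}S_t\Big(\frac1{a_t}-\frac1{a_{t+1}}\Big)\ge(1-4\delta)\frac{m\delta}{1+\delta}.
\]
Here $m\delta=\ln(n/\epsilon)-O_\delta(1)$, and $\delta$ was arbitrary.

\emph{Part (iii).} The prior has $h_i=1$. Feature $j\le n$ adds $L_j$ to $h_j$, where $1+L_j>\beta^j\prod_{i<j}(1+L_i)$. Any further features are zero. A set $\Phi$ that omits feature $j$ has $\beta g_j(H(\Phi))<g_j(H(\{j\}))$.

\emph{Part (iv).} The hypothesis forces $q\ge2$. Let $\sigma=1$, $A=\lfloor(T+1)/4\rfloor$ and $m=T+1-2A$. Then $n/6\le m\le2A+3$, so \eqref{eq:cbound} gives $\alpha_m\ge\alpha_n-1$ and $\alpha_m/A\le2$. Hence $e^{-1/A}\alpha_m\ge\alpha_n-3$, and
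\begin{equation}\label{eq:betacam}
\beta q<(q-1)e^{-1/A}\alpha_m .
\end{equation}

The scene has two small parameters, $\omega$ and $\zeta$. The first $2A$ frames are \emph{anchors}, $A$ of them at each of the points $(\pm1,0,0)$. The remaining frames, numbered $i=1,\dots,m$, are at $(a_i,0,0)$ with $a_i=\omega^{m+1-i}$. We take $\Lambda_\tau=\zeta I$ for the anchors and $\Lambda_\tau=\diag(\zeta,\zeta,1/\zeta)$ afterwards.

For each $l\le m$ there are $q$ landmarks of type $l$ at $(0,0,\sqrt l)$. They are seen from the anchors and from the frames $i\le l$. A field of view of $45^\circ$ realizes this pattern. From any frame the bearings lie in one plane, span less than $45^\circ$, and are ordered by $l$, so the camera can be turned to put the edge of its view between two consecutive types.

Let $V$ be the $m$-dimensional space of vertical deviations $z_1,\dots,z_m$ of the non-anchor frames. Then $\bar H=\zeta^{-1}P+\zeta P'$ for fixed $P,P'\succeq0$ with $\ker P=V$. Let $Q(\Phi)$ be the compression of $\sum_{f\in\Phi}H^f$ to $V$. As $\zeta\to0$, the $m$ smallest eigenvalues of $H(\Phi)$ tend to those of $Q(\Phi)$. The upper bound is interlacing. For the lower bound, $\zeta^{-1}P$ absorbs the cross terms, so $H(\Phi)\succeq(Q(\Phi)-tI)\oplus t^{-1}I$ for any $t>0$ once $\zeta$ is small.

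By \eqref{eq:camera}, a landmark of type $l$ contributes to $Q$ the form
\begin{equation}\label{eq:Q}
\min_{s,y}\ \frac{2A(s^2+y^2)}{l+1}+\sum_{i\le l}\frac{(a_iz_i-a_iy-s)^2}{l+a_i^2},
\end{equation}
where $(s/\sqrt l,0,y)$ is the deviation of the landmark. Let $C_j=(a_1^2\cdots a_j^2)^{1/j}$.

Suppose that $\Phi$ has $k_l$ landmarks of type $l$, and put $h_i=\sum_{l\ge i}k_l/l$. Taking $s=y=0$ in \eqref{eq:Q} gives $Q(\Phi)_{ii}\le a_i^2h_i$. By \eqref{eq:had},
\begin{equation}\label{eq:camup}
g_j(Q(\Phi))\le C_j\bar h_j .
\end{equation}

For a bound in the other direction, use the variables $a_iz_i$. As $\omega\to0$, the matrix of \eqref{eq:Q} on the first $l$ of these variables tends to
\[
\tilde Q_l=\frac1l\Big(I-\frac{\mathbf 1\mathbf 1^\top}{l+A_l}\Big)\succ0,\qquad A_l=\frac{2Al}{l+1}\ge A .
\]
Its determinant is $l^{-l}/(1+l/A_l)\ge l^{-l}e^{-l/A}$. Let $O_j$ consist of $q-1$ landmarks of type $j$ and one more of type $m$. With $D=\diag(a_i)$,
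\[
Q(O_j)\succeq(1-o(1))\,D\big((q-1)\tilde Q_j\oplus\lambda_1(\tilde Q_m)I\big)D .
\]
The first block on the right has eigenvalues $O(a_j^2)$. The second, if present, has eigenvalues $\Omega(a_{j+1}^2)$. The $j$ smallest therefore come from the first block, and
\begin{equation}\label{eq:camlow}
g_j(Q(O_j))\ge(1-o(1))\,C_j\,\frac{q-1}{j}\,e^{-1/A}.
\end{equation}

If $|\Phi|\le q$, then $\sum_ih_i\le q$. By Lemma~\ref{lem:carl} and \eqref{eq:betacam}, some $j\le m$ has $\beta\bar h_j<(q-1)e^{-1/A}/j$. There are finitely many sets $\Phi$. By \eqref{eq:camup} and \eqref{eq:camlow}, we can choose first $\omega$ and then $\zeta$ so that each of them has $\beta g_j(H(\Phi))<g_j(H(O_j))$ for its own $j$. These inequalities are strict, so coincident landmarks can be moved slightly apart. \hfill$\blacksquare$

\subsection*{Appendix F: Proof of Theorem \ref{thm:lev}}

\emph{Part (i).} Apply a congruence so that $H(\Theta)=I$. Let $X_f=\bar H/N+H^f$, $r_f=\Tr X_f$ and $m=k/(2n)$. Then $\sum_fX_f=I$ and $m\ge64\sqrt{qN}\ln N/\epsilon$.

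Let $\Phi'$ be the set of features in the first $K$ draws of an infinite sequence, where $K$ is an independent Poisson variable of mean $k/2$. Then $\Phi'\subseteq\Phi$ except with probability $(e/4)^{k/2}\le1/N$. The indicators $\xi_f$ of the events $f\in\Phi'$ are independent, with means $1-e^{-mr_f}$.

Put $\theta=2N+m$ and $\psi_f(t)=\ln\E e^{-\theta\xi_ft}$. Suppose $r_f\ge1/(2N)$. Then $u=mr_f$ and $v=\theta r_f$ satisfy $v\ge\max(1,u)$, and
\[
\psi_f(r_f)=\ln\big(1-(1-e^{-u})(1-e^{-v})\big)\le-u/4 .
\]
Indeed, for $u\le1$ the product is at least $(1-1/e)^2u$, and for $u\ge1$ the argument of the logarithm is at most $2e^{-u}$. The function $\psi_f$ is convex with $\psi_f(0)=0$, and $0\preceq X_f\preceq r_fI$. Hence $\psi_f(X_f)\preceq-\frac m4X_f$.

The features with $r_f<1/(2N)$ have $\psi_f(X_f)\preceq0$, and their matrices $X_f$ sum to at most $I/2$. Thus $\sum_f\psi_f(X_f)\preceq-\frac m8I$. By \eqref{eq:tropp},
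\[
H(\Phi')\succeq\sum_f\xi_fX_f\succeq\frac{m}{16\theta}I
\]
except with probability $ne^{-m/16}\le1/N$.

Except with a further probability $1/N$, the set $\Phi'$ contains every $f$ with $r_f\ge2\ln N/m$. Outside the three exceptional events, every $O$ with $|O|\le q$ satisfies
\begin{align*}
H(O)&\preceq H(\Phi)+\frac{2q\ln N}{m}I\\
&\preceq\Big(1+\frac{64qN\ln N}{m^2}+\frac{32q\ln N}{m}\Big)H(\Phi).
\end{align*}
Each of the last two fractions is at most $\epsilon/2$.

\emph{Part (ii).} Let $\eta=\sqrt{q/N}$, so that $k\eta\le q/(24\beta)$. Let $O$ consist of $q$ features with $H^f=I$. The prior and the other $N-q$ features equal $\eta I$. Then $H(\Theta)\succeq N\eta I$, so $\pi_f\le2/(N\eta)$ for $f\in O$.

The number $X$ of draws that land in $O$ is binomial, with $\E X\le2k\eta\le q/(12\beta)$. For $t=q/(2\beta)$, the Chernoff bound gives $\Pr\{X\ge t\}\le(e\,\E X/t)^t\le2^{-t}$. If $X<t$, then
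\[
H(\Phi)\preceq\big((k+1)\eta+X\big)I\preceq\frac{7q}{12\beta}I\prec\frac1\beta H(O).
\]

For the camera scene, use the frames and the prior of Appendix E(iv) with $A=m=1$ and a fixed $\omega$. A landmark at $(0,0,d)$ that is seen in all three frames contributes a positive scalar $Q_d$ on the line $V$. This scalar is continuous in $d$ and tends to zero as $d\to\infty$. Put the $q$ landmarks of $O$ at $d=1$, and put the others at a depth where $Q_d=\eta Q_1$.

Let $e_V$ be a unit vector in $V$. By block inversion, $H(\Phi)^{-1}\to e_Ve_V^\top/Q(\Phi)$ as $\zeta\to0$, for every nonempty $\Phi$. Since $n=9$, every $f\in O$ has, for small $\zeta$,
\[
\pi_f\le\frac1N+\frac{1+o(1)}{9N\eta}\le\frac{2}{N\eta}.
\]
The bound on $X$ applies again and gives $Q(\Phi)\le\frac{7}{12\beta}Q(O)$. Both $\rho_v(H(\Phi))$ and $\rho_\lambda(H(\Phi))$ tend to $1/Q(\Phi)$, so the claim holds for small $\zeta$. \hfill$\blacksquare$

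\end{document}
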